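# Exact step-size conditions for the convergence of distributed dual decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini for convex programs with compact local sets and a coupling inequality constraint, over time-varying networks with doubly stochastic weights. The agents' multipliers are known to converge to a common dual solution when the steps $c(k)$ are non-increasing, non-summable and square-summable. We determine how far square-summability can be relaxed. For vanishing, non-increasing, non-summable steps, the multipliers converge on every such problem with a saddle point, however ties in the local minimizations are broken, if and only if $\sum_k c(k)^2(kc(k)^2)^\varepsilon<\infty$ for all $\varepsilon>0$. For problems with subanalytic data, which include quadratic and semidefinite programs, the exact condition is $\sum_k c(k)^{2+\varepsilon}<\infty$ for all $\varepsilon>0$. For linear programs no further condition is needed. In particular, steps of order $1/\sqrt{k}$ give convergence on all subanalytic problems, but can fail on a convex problem with five coupling constraints. The same conditions are exact for the classical subgradient method on Lipschitz convex functions that attain their minimum.

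## I. INTRODUCTION

Many resource sharing tasks in energy and communication networks lead to convex programs in which each agent has a private cost and constraint set, and the agents are tied together by a common budget. Dual decomposition suits these programs, because each agent only has to respond to a price. In [1], [2], Falsone, Margellos, Garatti and Prandini combined it with the consensus schemes of [3], [4] and the primal averaging of [5]. They proved that the local prices converge to one optimal multiplier, and that the averaged decisions approach the optimal set. A push-sum version appears in [6].

The analysis in [1], [2] requires $\sum_k c(k)^2<\infty$. This condition is inherited from the centralized subgradient method [7], [8]: an iteration may increase the squared distance to a solution by a multiple of $c(k)^2$, and these increases are added up. It excludes the customary choice $c(k)=\beta/\sqrt{k+1}$.

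Square-summability can be dropped if one only asks that the distance to a bounded solution set vanish. This is classical in the centralized case [9], and distributed versions are given in [10], [11]; see [12] for a proximal primal-dual scheme. Such arguments yield a limit when the solution is unique, but they do not prevent the prices from drifting forever along a set of solutions. Another line of work changes the algorithm, and obtains faster rates through a growing number of communication rounds [13], strong convexity [14], or acceleration with error feedback [15]. For nonconvex functions, pathological subgradient sequences are constructed in [16]. To our knowledge, the step sizes that guarantee convergence of the iterates on convex problems have not been characterized, even for a single agent.

In this paper we keep the algorithm of [1] unchanged and give such a characterization among vanishing, non-increasing, non-summable steps. Our contributions are the following. 1) We prove the two main theorems of [1] under a condition strictly weaker than square-summability, which admits steps of order $1/\sqrt{k\ln k}$. 2) For subanalytic data we prove them under a still weaker condition, which admits steps of order $1/\sqrt{k}$. For polyhedral data no extra condition is needed. 3) We show that neither condition can be weakened: for every step sequence that violates it, we construct a problem in the corresponding class and a run of the algorithm whose multipliers do not converge.

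Section II describes the problem and the algorithm, states the results, and proves convergence. Section III contains the examples that establish necessity. Section IV closes with some open questions.

## II. DISTRIBUTED OPTIMIZATION WITH SLOWLY VANISHING STEPS

### A. Problem statement and algorithm

A network of $m$ agents has to solve

$$
\mathcal P:\quad \min_{\{x_i\in X_i\}_{i=1}^m}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^m g_i(x_i)\le 0,
$$

where $X_i\subset\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^p$ are known to agent $i$ only. For all $\lambda\in\mathbb R^p$ set

$$
L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda),\qquad \varphi=\sum_{i=1}^m\varphi_i .
$$

The dual problem is $\max_{\lambda\ge0}\varphi(\lambda)$. We write $f^*$ for the optimal value of $\mathcal P$, and $X^*$, $\Lambda^*$ for the primal and dual solution sets. Algorithm 1 is the method of [1], with its proximal step in explicit form. Here $[\cdot]_+$ is the projection onto $\mathbb R^p_+$ and $S(k)=\sum_{r<k}c(r)$.

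> **Algorithm 1** (from [1]). Start from $\hat x_i(0)\in X_i$ and $\lambda_i(0)\in\mathbb R^p_+$. For $k=0,1,\dots$, every agent $i$ computes
>
> 1. $\ell_i(k)=\sum_{j=1}^m a^i_j(k)\lambda_j(k)$
> 2. $x_i(k+1)\in\arg\min_{x_i\in X_i}L_i(x_i,\ell_i(k))$
> 3. $\lambda_i(k+1)=[\ell_i(k)+c(k)g_i(x_i(k+1))]_+$
> 4. $\hat x_i(k+1)=\hat x_i(k)+\frac{c(k)}{S(k+1)}\big(x_i(k+1)-\hat x_i(k)\big)$

A *run* is any sequence generated in this way, with any choice of minimizers in step 2.

### B. Structural and communication assumptions

**Assumption 1. [Convexity]** The sets $X_i$, the functions $f_i$ and the components of the $g_i$ are convex.

**Assumption 2. [Compactness]** The sets $X_i$ are nonempty and compact.

We fix $G>0$ such that $\|g_i\|\le G$ on $X_i$ for all $i$.

**Assumption 3. [Saddle point]** The Lagrangian $\sum_iL_i$ has a saddle point on $X_1\times\dots\times X_m\times\mathbb R^p_+$.

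Thus $\Lambda^*\ne\emptyset$ and $\varphi=f^*$ on $\Lambda^*$. Assumption 3 follows from the Slater condition used in [1]. The set $\Lambda^*$ may be unbounded.

**Assumption 4. [Step sizes]** The sequence $c(k)$ is positive and non-increasing, $c(k)\to0$, and $\sum_kc(k)=\infty$.

The conditions on the network are those of [1].

**Assumption 5. [Weights]** Each matrix $[a^i_j(k)]$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least some fixed $\eta>0$.

**Assumption 6. [Connectivity]** The pairs $(j,i)$ with $a^i_j(k)>0$ for infinitely many $k$ form a strongly connected graph. For some $T\ge1$, each such pair has positive weight at least once in any $T$ consecutive iterations.

### C. Statement of the main results

Consider the two conditions

$$
\sum_{k\ge1}c(k)^2\big(k\,c(k)^2\big)^{\varepsilon}<\infty\quad\text{for every }\varepsilon>0, \tag{1}
$$

$$
\sum_{k\ge1}c(k)^{2+\varepsilon}<\infty\quad\text{for every }\varepsilon>0. \tag{2}
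$$

A non-increasing square-summable sequence has $kc(k)^2$ bounded, so it satisfies (1). Clearly (1) implies (2). Steps of order $k^{-1/2}(\ln k)^{-\gamma}$ are square-summable exactly when $\gamma>1/2$, satisfy (1) exactly when $\gamma\ge1/2$, and satisfy (2) for every real $\gamma$.

We call the data *subanalytic* if the graph of $(f_i,g_i)$ over $X_i$ is a subanalytic set for every $i$. This covers all semialgebraic data, as well as functions that are real analytic near a compact semialgebraic $X_i$. We call the data *polyhedral* if the $X_i$ are polytopes and $f_i,g_i$ are piecewise affine with finitely many pieces.

**Theorem 1. [Dual optimality]** Let Assumptions 1–6 hold, together with one of the following:

- (a) condition (1) holds;
- (b) the data are subanalytic and condition (2) holds;
- (c) the data are polyhedral.

Then for every run there is $\lambda^*\in\Lambda^*$ such that $\lambda_i(k)\to\lambda^*$ for all $i$.

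**Theorem 2. [Primal optimality]** Under the hypotheses of Theorem 1, every run satisfies $\operatorname{dist}(\hat x(k),X^*)\to0$. Moreover, with a constant depending on the problem and the run,

$$
\Big|\sum_i f_i(\hat x_i(k))-f^*\Big|+\Big\|\Big[\sum_i g_i(\hat x_i(k))\Big]_+\Big\|=O\big(1/S(k)\big).
$$

For subanalytic data and $c(k)=\beta/\sqrt{k+1}$, this bound is $O(1/\sqrt k)$.

**Theorem 3. [Necessity]** Let $c(k)$ satisfy Assumption 4.

1) If (1) fails, there is a problem satisfying Assumptions 1–3 and Slater's condition, and a run whose multipliers do not converge. The problem has two identical agents, linear $f_i,g_i$, and weights $a^i_j(k)=1/2$. For $c(k)=\beta/\sqrt{k+1}$ one can take $p=5$.

2) If (2) fails, the same is true with semialgebraic data and $p=3$.

### D. Proof of Theorems 1 and 2

We group the iterations into dyadic blocks. Over a block, the errors of order $c(k)^2$ nearly cancel, provided that the dual functions, magnified at the current step size, resemble their magnification at some much larger step size (Lemma 3). A counting argument shows that few blocks lack such a resemblance (Lemma 4).

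Fix a run, and a point $\lambda^*$ in the relative interior of $\Lambda^*$. The letter $C$ denotes constants that may depend on these and on the problem, but not on iteration indices or on the parameters $\tau,R,\delta,\theta$ below.

#### 1) Reduction to one convex function

Let $v(k)=\frac1m\sum_i\lambda_i(k)$. Define $\mu_i(k)$ by

$$
\lambda_i(k+1)=\ell_i(k)+c(k)\big(g_i(x_i(k+1))+\mu_i(k)\big).
$$

Then $\mu_i(k)\in[0,G]^p$ and $\mu_i(k)^\top\lambda_i(k+1)=0$. Hence $\mu_i(k)$ attains the minimum in $\psi(\lambda)=\min_{\mu\in[0,G]^p}\mu^\top\lambda$ at $\lambda=\lambda_i(k+1)$. For $u\in\mathbb R^p$ and $w=(w_i,w_i')_{i=1}^m\in\mathbb R^{2mp}$, put

$$
F(u,w)=\frac1m\sum_{i=1}^m\big[\varphi_i(\lambda^*)-\varphi_i(\lambda^*+u+w_i)-\psi(\lambda^*+u+w_i')\big],\qquad H(u)=F(u,0).
$$

The function $F$ is convex and Lipschitz, say with constant $\kappa>0$, and $F(0,0)=0$. Since $\varphi$ is $mG$-Lipschitz and $\psi(\lambda)=-G\|\lambda-[\lambda]_+\|_1$, we have $\varphi(\lambda)+m\psi(\lambda)\le\varphi([\lambda]_+)\le f^*$. Therefore $H\ge0$.

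Set

$$
u(k)=v(k)-\lambda^*,\qquad w_i(k)=\ell_i(k)-v(k),\qquad w_i'(k)=\lambda_i(k+1)-v(k).
$$

The minimizers $x_i(k+1)$ and $\mu_i(k)$ define a subgradient $(s(k),t(k))$ of $F$ at $(u(k),w(k))$. By double stochasticity,

$$
u(k+1)=u(k)-c(k)s(k),\qquad s(k)=-\frac1m\sum_i\big(g_i(x_i(k+1))+\mu_i(k)\big). \tag{3}
$$

The subgradient inequality reads

$$
s(k)^\top u+t(k)^\top w\le F(u,w)+e(k)\quad\text{for all }(u,w), \tag{4}
$$

with equality at $(u(k),w(k))$, where

$$
e(k)=\frac1m\sum_i\big[L_i(x_i(k+1),\lambda^*)-\varphi_i(\lambda^*)+\mu_i(k)^\top\lambda^*\big]\ge0. \tag{5}
$$

Under Assumptions 5 and 6, the entries of a product of $r$ consecutive weight matrices differ from $1/m$ by at most $C\rho^r$, for some $\rho\in(0,1)$ [3, Proposition 1]. Since $\|\lambda_i(k+1)-\ell_i(k)\|\le Gc(k)$, unrolling the recursion gives $\|w(k)\|\le C\big(\rho^k+\sum_{r\le k}\rho^{k-r}c(r)\big)$. Splitting this sum at $k/2$ yields

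$$
\gamma_j:=\sup_{k\ge2^j}\max\{c(k),\|w(k)\|\}\le C\big(c(2^{j-1})+2^{-j}\big),\qquad j\ge1. \tag{6}
$$

Let $B=2\kappa+\kappa^2$. If $c(k)\le\tau$ and $\|w(k)\|\le\tau$, expanding the squares with (3) and using (4) gives, for all $y\in\mathbb R^p$,

$$
\|u(k+1)-y\|^2\le\|u(k)-y\|^2-2c(k)\big(H(u(k))-H(y)-B\tau\big), \tag{7}
$$

$$
\|u(k+1)\|^2+2c(k)e(k)\le\|u(k)\|^2-2c(k)\big(H(u(k))-B\tau\big). \tag{8}
$$

In this case we also have $|H(u(k+1))-H(u(k))|\le B\tau$.

#### 2) The dual gap cannot rebound

The next lemma compares the current iterate with earlier ones, a device from last-iterate analysis [17]. The role of the dimension in such estimates was raised in [18].

**Lemma 1.** There is a constant $B'$ with the following property. If $c(k),\|w(k)\|\le\tau$ for all $k\ge\underline k$, then $H(u(k))\le H(u(\underline k))+B'\tau$ for all $k\ge\underline k$.

*Proof.* Cover the unit sphere of $\mathbb R^p$ by $M$ sets within each of which all inner products are at least $0.9$. Take $B'=6MB$, write $H_0=H(u(\underline k))$, and suppose that $H(u(\bar k))>H_0+B'\tau$ for some $\bar k>\underline k$.

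For $i=0,\dots,3M$, let $k_i$ be the last index in $[\underline k,\bar k]$ with $H(u(k_i))\le H_0+2iB\tau$. Then $H(u(k))>H_0+(2i-1)B\tau$ throughout $[k_i,\bar k]$. By (7), for $r<i$ the distance $\|u(k)-u(k_r)\|$ is non-increasing on $[k_i,\bar k]$. The vectors $z_i=u(k_i)-u(\bar k)$ are nonzero, and they therefore satisfy

$$
\|z_r\|\le\|z_i-z_r\|\quad(r<i),\qquad \|z_l-z_r\|\le\|z_i-z_r\|\quad(r<i<l).
$$

Four of them, with indices $i_1<i_2<i_3<i_4$, have their directions in the same set of the cover. Squaring the first inequality shows that each is at least $1.8$ times as long as the preceding one. Thus $\|z_{i_4}\|\ge3.24\|z_{i_2}\|$. The second inequality gives $\|z_{i_4}\|\le\|z_{i_2}\|+2\|z_{i_1}\|\le3\|z_{i_2}\|$, a contradiction. ∎

By (6), (8) and $\sum_kc(k)=\infty$, we have $\liminf_kH(u(k))=0$. Lemma 1 then gives

$$
H(u(k))=\big(f^*-\varphi(v(k))\big)/m\to0. \tag{9}
$$

#### 3) Scales and profiles

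Let $B_1=B+B'$. A *scale* is a pair $(\tau,R)$ with $0<\tau\le1\le R$. The compact set

$$
K=\{u:\ \|u\|\le R,\ H(u)\le B_1\tau\}
$$

contains the ball of radius $\tau$ about the origin. It may be very elongated, so we normalize it.

Choose a $p\times p$ matrix $Y$ with columns in $K$ and with $|\det Y|$ maximal. By Cramer's rule, $Y^{-1}K\subset[-1,1]^p$. Take a singular value decomposition $Y=\tau UDV^\top$, with the diagonal of $D$ non-increasing, and put $A=UD$. Then

$$
\|A^{-1}u\|\le\sqrt p\,\tau\ \ (u\in K),\qquad\|A^{-1}\|\le\sqrt p,\qquad\tau\|A\|\le\sqrt p\,R,\qquad\tau\|A^\top s\|=\|Y^\top s\|\ \ (s\in\mathbb R^p). \tag{10}
$$

We fix these choices for each scale, and define its *profile*

$$
\Gamma(\tau,R)=\Big\{\Big(U,\ A^{-1},\ \frac{A^{-1}u}{\tau},\ \frac w\tau,\ \frac{F(u,w)}{\tau}\Big):\ u\in K,\ \|w\|\le\tau\Big\}.
$$

All profiles are compact and lie in one bounded subset of a Euclidean space.

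We say that $(\tau,R)$ is *$(\delta,\theta)$-recurrent* if, for any $N=p^2+p+2$ points of $\Gamma(\tau,R)$, there is a scale $(\tilde\tau,\tilde R)$ with $\tau/\tilde\tau\le\theta$ and $\tilde R\le R$ whose profile is within distance $\delta$ of each of these points. Objects attached to $(\tilde\tau,\tilde R)$ will carry a tilde.

The natural map between two scales is $\tilde AA^{-1}$. To obtain a telescoping sum we need a symmetric map. The next lemma provides one, however ill-conditioned $A$ and $\tilde A$ are.

**Lemma 2.** If $\|U-\tilde U\|\le\delta$ and $\delta$ is smaller than a constant depending only on $p$, there is a matrix $Z$ with $\|Z-I\|\le C\delta$ such that $Q=\tilde AZA^{-1}$ is symmetric.

*Proof.* The matrix $U^\top\tilde U$ is within $\delta$ of $I$. Gaussian elimination gives $U^\top\tilde U=P\Delta\tilde P^\top$, where $\Delta$ is diagonal and $P,\tilde P$ are unit lower triangular and within $C\delta$ of $I$.

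Let $P_1=DPD^{-1}$ and $P_2=\tilde D\tilde P\tilde D^{-1}$. The diagonals of $D$ and $\tilde D$ are non-increasing, so these conjugations do not enlarge any entry. Hence $P_1$ and $P_2$ are within $C\delta$ of $I$, and so is $Z=(P_2^\top)^{-1}P_1^\top$. Since $A^\top\tilde A=P_1(D\Delta\tilde D)P_2^\top$, the matrix

$$
A^\top QA=A^\top\tilde AZ=P_1(D\Delta\tilde D)P_1^\top
$$

is symmetric. Therefore $Q$ is symmetric. ∎

#### 4) Cancellation at a recurrent scale

**Lemma 3.** There is $\delta_0>0$ with the following property. Let $(\tau,R)$ be $(\delta,\theta)$-recurrent with $\delta,\theta\le\delta_0$. Let $k_1<k_2$, and suppose that $c(k),\|w(k)\|\le\tau$ for $k\ge k_1$ and that $\|u(k)\|\le R$ on $[k_1,k_2]$. Then

$$
\|u(k_2)\|^2+\sum_{k=k_1}^{k_2-1}c(k)e(k)\le\|u(k_1)\|^2+C\big(\delta\,(k_2-k_1)\tau^2+\theta R^2\big). \tag{11}
$$

*Proof.* As long as $H(u(k))>B\tau$, inequality (8) gives (11) with no error term. We may therefore discard an initial segment and assume that $H(u(k_1))\le B\tau$. By Lemma 1, $u(k)\in K$ on $[k_1,k_2]$. All sums below run over $k_1\le k<k_2$. Put

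$$
\sigma=\sum c(k)\le(k_2-k_1)\tau,\qquad W=\sum c(k)e(k).
$$

*Step 1: reduction to $N$ iterations.* By Carathéodory's theorem for cones, there are weights $\pi(k)\ge0$, at most $N$ of them nonzero, such that

$$
\sum\pi(k)\big(1,e(k),s(k),s(k)u(k)^\top\big)=\sum c(k)\big(1,e(k),s(k),s(k)u(k)^\top\big). \tag{12}
$$

Apply recurrence to the profile points of $(u(k),w(k))$ with $\pi(k)>0$. This gives a scale with $\vartheta:=\tau/\tilde\tau\le\theta$, $\tilde R\le R$, $\|U-\tilde U\|\le\delta$ and $\|A^{-1}-\tilde A^{-1}\|\le\delta$. For each such $k$ it also gives a point $(\tilde u,\tilde w)$ such that, omitting the argument $k$,

$$
\|A^{-1}u-\vartheta\tilde A^{-1}\tilde u\|\le\delta\tau,\qquad\|w-\vartheta\tilde w\|\le\delta\tau,\qquad|F(u,w)-\vartheta F(\tilde u,\tilde w)|\le\delta\tau. \tag{13}
$$

Let $Z$ and $Q$ be as in Lemma 2.

*Step 2: size of the normalized subgradients.* Let $y$ be a column of $\tilde Y$. By (4), $s(k)^\top y\le B_1\tilde\tau+e(k)$. Let $\nu$ stand for either $c$ or $\pi$. By (3) and (12), $\sum\nu(k)s(k)=u(k_1)-u(k_2)$. Using $|z|=2[z]_+-z$, we obtain

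$$
\sum\nu(k)|s(k)^\top y|\le2\big(B_1\tilde\tau\sigma+W+R^2\big).
$$

Adding over the columns, multiplying by $\vartheta$ and using (10) gives

$$
\tau\sum\nu(k)\|\tilde A^\top s(k)\|\le C\,\Xi,\qquad\Xi:=\tau\sigma+\vartheta W+\vartheta R^2. \tag{14}
$$

*Step 3: comparison of the scales.* Let $\pi(k)>0$. Combine the equality case of (4) with $\vartheta$ times inequality (4) at $(\tilde u,\tilde w)$. This gives

$$
(1-\vartheta)e\le s^\top(u-\vartheta\tilde u)+t^\top(w-\vartheta\tilde w)+\vartheta F(\tilde u,\tilde w)-F(u,w).
$$

Next,

$$
Qu-\vartheta\tilde u=\tilde A\big(ZA^{-1}u-\vartheta\tilde A^{-1}\tilde u\big),
$$

and the vector in parentheses has norm at most $C\delta\tau$, by (10) and (13). Hence

$$
(1-\vartheta)e\le s^\top(I-Q)u+C\delta\tau\big(1+\|\tilde A^\top s\|\big).
$$

The first term on the right is linear in $su^\top$. Summing with the weights $\pi(k)$, and using (12) and (14), yields

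$$
(1-\vartheta)W\le\sum c(k)\,s(k)^\top(I-Q)u(k)+C\delta\,\Xi. \tag{15}
$$

*Step 4: telescoping.* Let $\Phi(u)=u^\top(I-Q)u$. Because $Q$ is symmetric, (3) gives

$$
2c(k)s(k)^\top(I-Q)u(k)=\Phi(u(k))-\Phi(u(k+1))+c(k)^2\Phi(s(k)).
$$

For $s=s(k)$ we have

$$
\Phi(s)=(\tilde A^\top s)^\top(\tilde A^{-1}-ZA^{-1})s\le C\delta\|\tilde A^\top s\|.
$$

Since $c(k)\le\tau$, (14) gives $\sum c(k)^2\Phi(s(k))\le C\delta\,\Xi$. For $u\in K$, (10) gives

$$
\big|\Phi(u)-\|u\|^2\big|\le\|u\|\,\|\tilde A\|\,\|Z\|\,\|A^{-1}u\|\le C\vartheta R^2.
$$

Substituting in (15), we arrive at

$$
2(1-\vartheta)W\le\|u(k_1)\|^2-\|u(k_2)\|^2+C\vartheta R^2+C\delta\big(\tau\sigma+\vartheta W+\vartheta R^2\big).
$$

For $\delta_0$ small enough, $2(1-\vartheta)-C\delta\vartheta\ge1$, and (11) follows. ∎

#### 5) Most scales are recurrent

**Lemma 4.** Let $(\tau_j,R_j)$, $j\ge j_0\ge1$, be scales with $\tau_{j+1}\le2^{-1/4}\tau_j$ and $R_j$ non-decreasing. There are $q>1$ and numbers $\delta_j>0$ with $\sum_j\delta_j^q<\infty$ such that $(\tau_j,R_j)$ is $(\delta_j,\delta_j^q)$-recurrent for all large $j$.

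*Proof.* All $N$-tuples of profile points lie in a bounded subset of some $\mathbb R^d$. Let $q=d+1$. For an integer $l\ge1$, divide this subset into at most $C2^{ld}$ cells of diameter at most $2^{-l}$.

Call $j$ *$l$-bad* if $(\tau_j,R_j)$ is not $(2^{-l},2^{-lq})$-recurrent. For each such $j$, select an $N$-tuple for which the definition fails. If the tuples of two $l$-bad indices $i<j$ lie in the same cell, then $\tau_j/\tau_i>2^{-lq}$, since otherwise $(\tau_i,R_i)$ would serve for the tuple of $j$. Hence $j-i<4lq$. It follows that there are at most $Cl2^{ld}$ indices that are $l$-bad.

Let $l_j$ be the largest $l\in\{1,\dots,j\}$ for which $j$ is not $l$-bad. It exists for all large $j$. Put $\delta_j=2^{-l_j}$. Either $l_j=j$ or $j$ is $(l_j+1)$-bad, so

$$
\sum_j\delta_j^q\le\sum_j2^{-jq}+C\sum_l(l+1)2^{(l+1)d}2^{-lq}<\infty.\qquad∎
$$

#### 6) Conclusion of the proofs

**Proposition 1.** In each of the cases (a), (b), (c), the sequence $\|u(k)\|$ has a finite limit, and $\sum_kc(k)e(k)<\infty$.

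*Proof.* In cases (a) and (b) we find a summable sequence $\omega_j\ge0$ such that, for all large $j$ and all $2^j\le k_1<k_2\le2^{j+1}$,

$$
\|u(k_2)\|^2+\sum_{k=k_1}^{k_2-1}c(k)e(k)\le\|u(k_1)\|^2+\omega_j. \tag{16}
$$

Chaining (16) over the blocks shows that $u(k)$ is bounded, that $\sum_kc(k)e(k)<\infty$, and that $\limsup\|u(k)\|\le\liminf\|u(k)\|$.

*Case (a).* Since $c$ is non-increasing, the terms of (1) with $2^{j-2}<k\le2^{j-1}$ add up to at least $\big(2^{j-2}c(2^{j-1})^2\big)^{1+\varepsilon}$. By (6), the sequence $2^{j/2}\gamma_j$ therefore lies in $\ell^{2+2\varepsilon}$ for all $\varepsilon>0$. Put

$$
\tau_j=\sum_{i\ge j}2^{(i-j)/4}\gamma_i,\qquad b_j=2^j\tau_j^2,\qquad R_j^2=1+\max_{k\le2^{j+1}}\|u(k)\|^2.
$$

Then $\tau_j\ge\gamma_j$ and $\tau_{j+1}\le2^{-1/4}\tau_j$. Moreover, $\sqrt{b_j}=\sum_{i\ge j}2^{-(i-j)/4}\,2^{i/2}\gamma_i$, so Minkowski's inequality gives $(b_j)\in\ell^{1+\varepsilon}$ for all $\varepsilon>0$.

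Lemmas 3 and 4 now yield (16) with

$$
\omega_j=C\big(\delta_jb_j+\delta_j^qR_j^2\big).
$$

By Hölder's inequality, $\sum_j\delta_jb_j<\infty$. Choose $J$ so large that (16) holds for $j\ge J$ and $C\sum_{j\ge J}\delta_j^q\le1/2$. Chaining (16) from $k=2^J$ gives $R_j^2\le C'+R_j^2/2$, with $C'$ independent of $j$. Thus $R_j$ is bounded and $\sum_j\omega_j<\infty$.

*Case (b).* We use three properties of globally subanalytic sets, a class that contains all compact subanalytic sets and all semialgebraic sets [19]:

- The class is closed under first-order definitions.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A bounded globally subanalytic function of $\tau\in(0,1]$ has a limit as $\tau\to0$, and differs from it by $O(\tau^\alpha)$ for some $\alpha>0$.

The function $F$ is globally subanalytic. We can thus choose $Y,U,D,V$ so that the family $\Gamma_\tau=\Gamma(\tau,\tau^{-1/8})$ is globally subanalytic. For every $z$, the distance $\operatorname{dist}(z,\Gamma_\tau)$ then has a limit as $\tau\to0$. These functions of $z$ are 1-Lipschitz, so the convergence is uniform on bounded sets. Consequently

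$$
\max_{z\in\Gamma_\tau}\operatorname{dist}(z,\Gamma_{\sqrt\tau})\to0,
$$

and this quantity is $O(\tau^\alpha)$ for some $\alpha>0$. Hence $(\tau,\tau^{-1/8})$ is $(C\tau^\alpha,\sqrt\tau)$-recurrent.

Condition (2) and monotonicity imply that $kc(k)^{2+\varepsilon}$ is bounded for every $\varepsilon>0$. By (6), $\gamma_j=o(2^{-aj})$ for every $a<1/2$. Fix $a<1/2$ with $1-2a<a\min\{\alpha,1/4\}$, and put $\tau_j=2^{-aj}$ and $R_j=\tau_j^{-1/8}$.

For large $j$ we have $\gamma_j\le\tau_j$. Summing (8) gives $\|u(k)\|^2\le C2^{(1-2a)j}\le R_j^2$ for $k\le2^{j+1}$ and $j$ large. Lemma 3 now yields (16) with

$$
\omega_j=C\big(2^{(1-2a-a\alpha)j}+2^{-aj/4}\big),
$$

which is summable.

*Case (c).* Here $F$ is the maximum of finitely many affine functions $s_l^\top u+t_l^\top w-e_l$, with $e_l\ge0$. The triple $(s(k),t(k),e(k))$ is a convex combination of the triples active at $(u(k),w(k))$.

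Let $\Pi$ be the orthogonal projection onto the span of $\Lambda^*-\lambda^*$. By Hoffman's bound [20], the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. So (9) gives $\operatorname{dist}(v(k),\Lambda^*)\to0$, and hence $(I-\Pi)u(k)\to0$.

If $e_l=0$, then $s_l^\top y\le H(y)=0$ on $\Lambda^*-\lambda^*$. This forces $\Pi s_l=0$, because $\lambda^*$ is a relative interior point. If $e_l>0$ and $l$ is active at iteration $k$, then $s_l^\top\Pi u(k)=e_l+o(1)$. For large $k$ it follows that $s(k)^\top\Pi u(k)\ge\frac34e(k)$ and $\|\Pi s(k)\|^2\le Ce(k)$. By (3), for large $k$,

$$
\|\Pi u(k+1)\|^2\le\|\Pi u(k)\|^2-c(k)e(k).
$$

Both claims follow. ∎

*Proof of Theorem 1.* By Proposition 1, $\|v(k)-\lambda\|$ converges for every $\lambda$ in the relative interior of $\Lambda^*$. By density and the triangle inequality, it converges for every $\lambda\in\Lambda^*$. The sequence $v(k)$ is bounded, and by (9) it has a cluster point in $\Lambda^*$. The distance to this point converges, so it converges to zero. Finally, $\|\lambda_i(k+1)-v(k)\|\le\|w(k)\|\to0$. ∎

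*Proof of Theorem 2.* We have $\hat x_i(k)=\sum_{r<k}c(r)x_i(r+1)/S(k)$. By (3) and (5),

$$
\sum_ig_i(x_i(r+1))\le-m\,s(r),\qquad\sum_if_i(x_i(r+1))-f^*=m\big(e(r)+\lambda^{*\top}s(r)\big).
$$

Averaging and using convexity gives

$$
\sum_ig_i(\hat x_i(k))\le\frac{m\,(v(k)-v(0))}{S(k)},
$$

$$
\sum_if_i(\hat x_i(k))-f^*\le\frac m{S(k)}\Big(\sum_{r<k}c(r)e(r)+\lambda^{*\top}(v(0)-v(k))\Big).
$$

Both right-hand sides are $O(1/S(k))$ by Proposition 1. The lower bound on the cost follows from $\sum_if_i(\hat x_i(k))-f^*\ge-\lambda^{*\top}\sum_ig_i(\hat x_i(k))$. Every cluster point of $\hat x(k)$ is thus feasible and optimal, and compactness gives $\operatorname{dist}(\hat x(k),X^*)\to0$. ∎

## III. EXAMPLES OF NON-CONVERGENCE

In this section we prove Theorem 3. In both examples the multiplier leaves the dual solution set and returns one iteration later at a slightly different point. The displacements have an infinite sum.

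### A. Common construction

Take two identical agents with all weights equal to $1/2$. They start from the same multiplier and select the same minimizers, so $\ell_i(k)=\lambda_i(k)$, and we drop the index $i$. Let $p=n+1$, and set

$$
x=(y,z,e)\in\mathbb R^n\times\mathbb R\times\mathbb R,\qquad f(x)=e+z,\qquad g(x)=-(y,z).
$$

The local set $X$ is the closed convex hull of three kinds of points:

- the points $(y,0,0)$ with $y\in[-2,0]^n$;
- the two points $(0,\pm1,1)$;
- a family of *moving points* $(y,\mp h,2h)$, said to have sign $\pm$, with $y\in[0,2]^n$ and $h\in[0,1]$.

The set $X$ is compact and has nonempty interior. In both examples it contains a point with $y>0$ and $z>0$, and hence an interior point with this property. So Slater's condition holds, and with it Assumption 3.

Write $\lambda=(\xi,1+\zeta)$, where $\xi\ge0$ and $|\zeta|\le1$. Step 2 of Algorithm 1 maximizes the *score* $\xi^\top y+\zeta z-e$ over $X$. Points of the first two kinds have non-positive score. A moving point of sign $\pm$ has score

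$$
\xi^\top y-(2\pm\zeta)h. \tag{17}
$$

When $\xi=0$, every point of the first kind is a maximizer.

Suppose that $\lambda(k)=(0,1+\zeta)$, and that a moving point $(y,\mp h,2h)$ maximizes the score at $\xi=c(k+1)y$. At iteration $k$ select $\big(-\frac{c(k+1)}{c(k)}y,0,0\big)$, which leads to $\xi=c(k+1)y$. At iteration $k+1$ select the moving point. Provided that the last component stays non-negative,

$$
\lambda(k+2)=\big(0,\ 1+\zeta\pm c(k+1)h\big). \tag{18}
$$

We will show that such a move is available, with either sign, at every large even $k$ and for every $|\zeta|\le1$. Its length $c(k+1)h$ will have a lower bound that depends only on $k$ and has an infinite sum over even $k$.

This proves non-convergence. Start from $\xi=0$, $\zeta=0$, and select $x=0$ until the moves are available and $c(k)\le1/2$. Then use the sign $+$ until $\zeta\ge1/2$, the sign $-$ until $\zeta\le-1/2$, and repeat. Each move has length at most $1/2$, so $|\zeta|\le1$ throughout and the projection never acts. Every phase ends, so $\lambda(k)$ does not converge.

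### B. Failure of condition (1)

Let $\beta_j=2^jc(2^j)^2$. The terms of (1) with $2^j\le k<2^{j+1}$ add up to at most $2^\varepsilon\beta_j^{1+\varepsilon}$. If (1) fails, then $(\beta_j)\notin\ell^{1+\varepsilon}$ for some $\varepsilon>0$. By the converse of Hölder's inequality, there are numbers $\delta_j>0$ and an integer $n\ge2$ with

$$
\sum_j\delta_j\beta_j=\infty,\qquad\sum_j\delta_j^{(n-1)/2}<\infty. \tag{19}
$$

For $c(k)=\beta/\sqrt{k+1}$ we can take $\delta_j=1/j$ and $n=4$, which gives $p=5$. Multiplying all $\delta_j$ by a small constant preserves (19). We use this to make the second sum small, and to ensure that $\delta_j\le1$ and $h_j:=\delta_jc(2^j)/3\le1$.

We now reserve two small spherical caps for each dyadic block. Packings of caps are a classical tool in the entropy theory of convex sets [21]. We claim that there are unit vectors $d_j^+,d_j^-\in\mathbb R^n$, with positive entries, such that each $d_j^\pm$ is at distance at least $\sqrt{2\delta_j}$ from all the other vectors of the family.

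To see this, select the vectors in order of non-increasing $\delta_j$, each outside the balls of radius $\sqrt{2\delta_i}$ around those already selected. These balls cover a surface measure of at most $C_n\sum_j\delta_j^{(n-1)/2}$. This is less than the measure of the positive part of the sphere, so the selection never stops.

As moving points take

$$
\big((1+\delta_j)d_j^\pm,\ \mp h_j,\ 2h_j\big),\qquad j\ge2.
$$

Those of sign $-$ have $y>0$ and $z>0$, as required for Slater's condition.

Let $k\in[2^{j-1},2^j)$ be even, and let $\xi=c(k+1)(1+\delta_j)d_j^\pm$. Then $\|\xi\|\ge c(2^j)$. By (17), the corresponding moving point has score at least

$$
(1+\delta_j)\|\xi\|-3h_j\ge\|\xi\|.
$$

Any other moving point, say of index $i$, has score at most $(1+\delta_i)(1-\delta_i)\|\xi\|\le\|\xi\|$. So the move (18) is available with either sign, and its length is at least $\delta_jc(2^j)^2/3$.

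The block contains $2^{j-2}$ even indices, so these lower bounds add up to $\delta_j\beta_j/12$. By (19), their total is infinite. This proves part 1) of Theorem 3.

### C. Failure of condition (2)

If (2) fails, then $\sum_kc(k)^{2+\alpha}=\infty$ for some rational $\alpha\in(0,1]$. By monotonicity, the sum over odd $k$ also diverges. Let $n=2$, let $d^+,d^-$ be the coordinate vectors of $\mathbb R^2$, and take the moving points

$$
\big((1+r^\alpha)d^\pm,\ \mp h(r),\ 2h(r)\big),\qquad h(r)=\frac{\alpha}{1+\alpha}r^{1+\alpha},\qquad r\in[0,1].
$$

The set $X$ is the convex hull of a compact semialgebraic set, and is therefore semialgebraic. The average of $(d^+,0,0)$, $(d^-,0,0)$ and $(0,1,1)$ has $y>0$ and $z>0$.

Let $c=c(k+1)\le1/2$ and $|\zeta|\le1$, and fix a sign. By the intermediate value theorem, the equation

$$
(2\pm\zeta)\,r=c\,(1+r^\alpha)
$$

has a solution $r\in(0,1]$, and this solution satisfies $r\ge c/3$. Put $\xi=c(1+r^\alpha)d^\pm$.

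Moving points of the opposite sign have non-positive score. For the moving point of the chosen sign with parameter $r'$, the score (17) equals $\|\xi\|>0$ at $r'=0$. Its derivative in $r'$ is

$$
\alpha\,(r')^{\alpha-1}\big(\|\xi\|-(2\pm\zeta)r'\big),
$$

so it is maximal at $r'=r$. The move (18) is therefore available, and its length is at least

$$
\frac{\alpha}{1+\alpha}\,3^{-1-\alpha}\,c(k+1)^{2+\alpha}.
$$

These bounds have an infinite sum over even $k$. This proves part 2) of Theorem 3. ∎

## IV. CONCLUDING REMARKS

Among vanishing, non-increasing, non-summable steps, we have identified those for which the multipliers of Algorithm 1 always converge. The answer is condition (1) for general convex data and condition (2) for subanalytic data, while polyhedral data need no further condition. The separation between the first two classes parallels the one known for the Kurdyka–Łojasiewicz inequality, which holds for subanalytic functions but can fail for convex ones [22].

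With $w(k)=0$, the proof of Theorem 1 applies to the ordinary subgradient method for any Lipschitz convex function on $\mathbb R^p$ that attains its minimum. In case (b) the function should be globally subanalytic, and in case (c) polyhedral. The runs in Section III are runs of that method, so the conditions are exact for it too.

Two questions remain open. First, condition (1) is exact when all dimensions are considered together, and we have not determined the exact condition for each fixed $p$. Second, our examples use the freedom to choose among tied local minimizers, and we do not know whether a prescribed tie-breaking rule would allow larger steps.
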